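\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\begin{document}
\title{A Short Convergence Proof for Decentralized Federated Learning Over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise on the links between clients can prevent a decentralized learning method from converging. Chellapandi, Upadhyay, Hashemi, and \.{Z}ak quantified this effect for three algorithms, FedNDL1, FedNDL2, and FedNDL3, on smooth non-convex problems, using a separate potential-function argument for each. This paper gives one short proof for all three. We measure an entire run in a single mean-square norm. The order of the gradient and gossip steps then matters only through a boundary term, and the consensus error obeys one scalar inequality. No potential function is needed, and no recursion is unrolled. The bounds are explicit, allow larger step sizes, and imply the original rates in the number of rounds. Exactly solvable examples show that the constants in those rates must depend on the mixing parameters.
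\end{abstract}

\section{Introduction}
In Decentralized Federated Learning (DFL), clients train a common model by taking Stochastic Gradient Descent (SGD) steps on private data and averaging with their neighbors. Practical links distort the messages, and the resulting damage depends on what the messages contain. The main theorem of \cite{CUHZ} makes this precise. Its error bounds grow with the number of rounds when noisy parameters are exchanged, whereas the channel term decays when noisy gradients are exchanged. Our purpose is to give a simpler proof of that theorem.

\subsection{Related work}
The closest work is \cite{CUHZ} itself. It derives a descent inequality for each algorithm, pairs it with a recursion for the consensus error, and tunes the weights of a potential function that combines the two. Its sequel \cite{NMUT} also uses a potential function, for a tracking algorithm. For noiseless channels, the standard non-convex analyses expand the consensus error in powers of the mixing matrix \cite{Lian} or combine descent and consensus recursions \cite{Kol}. A recent refinement of the latter approach is \cite{TKS}. Larsson and Michelusi \cite{LM} give a simple analysis by contraction mappings that includes channel noise, but it requires strong convexity.

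Our tools have well-known origins. The descent step is the usual one for SGD with biased gradients; see \cite{AS}. Bounding the norm of a whole sequence in terms of itself is the small-gain idea, used for gradient tracking in \cite{NOS}, and summed consensus errors are absorbed in a related way in \cite{Lian}. Without channel noise, FedNDL1 and FedNDL2 are the adapt-then-combine and combine-then-adapt forms of diffusion \cite{Sayed}, which apply the same two steps in opposite orders.

\subsection{Contribution}
We arrange these tools so that the theorem follows from two short lemmas, both proved here. Three observations remove most of the work in \cite{CUHZ}. First, the consensus error can be bounded without reference to the progress of the objective, so nothing has to be coupled through a potential. Second, time averages are almost unaffected by the order of the two steps, so one consensus estimate serves FedNDL1 and FedNDL2, and one descent estimate serves all three algorithms. Third, the bias of the average gradient and the disagreement between the local gradients come from the two orthogonal projections of a single Lipschitz estimate. This replaces the repeated splitting of gradients by Young's and Jensen's inequalities.

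The $\mathcal O$-notation in \cite{CUHZ} needs care. The statement is false if it is read as uniform in the mixing parameters or in the initialization. We keep these dependences explicit, and Section~\ref{sec:ex} shows that they are necessary.

\section{Problem Statement}
A group of $n$ clients seeks to minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,\qquad f^*=\inf f>-\infty .
\]
Their parameters in round $t=1,\dots,T$ are the columns of $X_t\in\mathbb R^{d\times n}$. The initial matrix $X_1$ is given, and the step size $\eta>0$ is constant. For any $Z\in\mathbb R^{d\times n}$ we write $\bar z=Z\one/n$ for its average column, $\bar Z=\bar z\one^\top$, and $Z^\perp=Z-\bar Z$. The expected consensus error, denoted $\E[(C.E)_t]$ in \cite{CUHZ}, is
\[
c_t=\tfrac1n\E\|X_t^\perp\|_F^2 .
\]

\begin{definition}[\textbf{Mixing matrix}]
A mixing matrix is a symmetric $W\in[0,1]^{n\times n}$ with $W\one=\one$.
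\end{definition}

In round $t$, the gradients are evaluated at the columns of a matrix $Y_t=[y_{t,1},\dots,y_{t,n}]$. The stochastic gradients are the columns of $G_t+N_t$, where $G_t=[\nabla f_i(y_{t,i})]_{i=1}^n$ and $N_t$ is the sampling error. The channel adds noise $\delta_t\in\mathbb R^{d\times n}$ to the transmitted matrix $S_t$.

\subsection{Algorithm 1---FedNDL1}
An SGD step is followed by a gossip step:
\[
Y_t=X_t,\qquad S_t=Y_t-\eta(G_t+N_t),\qquad X_{t+1}=(S_t+\delta_t)W .
\]

\subsection{Algorithm 2---FedNDL2}
The same steps are taken in the opposite order:
\[
S_t=X_t,\qquad Y_t=(S_t+\delta_t)W,\qquad X_{t+1}=Y_t-\eta(G_t+N_t).
\]

\subsection{Algorithm 3---FedNDL3}
The clients transmit their gradients:
\[
Y_t=X_t,\qquad S_t=G_t+N_t,\qquad X_{t+1}=X_t-\eta(S_t+\delta_t)W .
\]

\subsection{Assumptions}
We use the assumptions of \cite{CUHZ}, with the same numbering.

\begin{assumption}[\textbf{Smoothness}]\label{a1}
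Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Bounded Variance}]\label{a2}
Given everything generated before $N_t$, its columns are independent and have mean zero. Each has second moment at most $\sigma^2$.
\end{assumption}
\begin{assumption}[\textbf{Mixing matrix}]\label{a3}
There is $\rho\in(0,1]$ such that $\|Z^\perp W\|_F^2\le(1-\rho)\|Z^\perp\|_F^2$ for all $Z$.
\end{assumption}
\begin{assumption}[\textbf{Bounded Client Dissimilarity}]\label{a4}
We have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le B^2$ at every $x$.
\end{assumption}
\begin{assumption}[\textbf{Noise model}]\label{a5}
The columns $\delta_{t,i}$ of $\delta_t$ are independent of each other and of everything generated before them, including $S_t$. They satisfy $\E\delta_{t,i}=0$ and $\E\|\delta_{t,i}\|^2=D_{t,i}^2<\infty$.
\end{assumption}
\begin{assumption}[\textbf{Bounded Recursive Consensus Error}]\label{a6}
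For $t\le T$, we have $c_{t+1}\le\rho_tc_t+\gamma_t$ with $\rho_t\in(0,1)$ and $\gamma_t\ge0$.
\end{assumption}

\begin{remark}
Independent sampling across clients is implicit in \cite{CUHZ}, where it produces the factor $\sigma^2/n$. Smoothness of the individual sample losses is also assumed there; we do not need it.
\end{remark}

\section{Convergence Analysis}
The quantity to be bounded is
\[
\mathcal E_T=\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|^2+\frac{L^2}T\sum_{t=1}^Tc_t .
\]
Put $\Delta=f(\bar x_1)-f^*$ and $\bar D^2=\frac1{nT}\sum_{t,i}D_{t,i}^2$, and define
\[
A=\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{n},\qquad
\nu=\frac{c_1}T+(1-\rho)\eta^2\sigma^2+\bar D^2,\qquad
K=\frac{16\eta^2B^2}{\rho^2}+\frac{4\nu}{\rho}.
\]
Here $A$ is the usual bound for centralized SGD, and $K$ will bound the consensus error.

\begin{theorem}[\textbf{Smooth non-convex objectives}]\label{thm}
Let Assumptions \ref{a1}, \ref{a2}, and \ref{a5} hold.
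\begin{itemize}
\item \textbf{FedNDL1}: Under Assumptions \ref{a3} and \ref{a4}, for $\eta L\le\rho/4$,
\begin{equation}\label{t1}
\mathcal E_T\le A+\frac{L\bar D^2}{\eta n}+2L^2K .
\end{equation}
\item \textbf{FedNDL2}: Under Assumptions \ref{a3} and \ref{a4}, for $\eta L\le\rho/4$,
\begin{equation}\label{t2}
\mathcal E_T\le 2A+\frac{2L\bar D^2}{\eta n}+5L^2K+\eta^2L^2\sigma^2 .
\end{equation}
\item \textbf{FedNDL3}: Under Assumption \ref{a6}, for $\eta L\le1$ and $\rho_*=\max_{t\le T}\rho_t$,
\begin{equation}\label{t3}
\mathcal E_T\le A+\frac{\eta L\bar D^2}{n}+\frac{2L^2}{(1-\rho_*)T}\Big(c_1+\sum_{t=1}^T\gamma_t\Big).
\end{equation}
\end{itemize}
\end{theorem}

We now compare this with \cite[Theorem 1]{CUHZ}. That result assumes $\eta L<1/12$, together with $\eta L<\rho/(2\sqrt6)$ for FedNDL1 and $\eta L<\rho/(4\sqrt3)$ for FedNDL2. These conditions imply ours. For $\eta$ of order $T^{-1/2}$, it states
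\begin{align}
\mathcal E_T&=\mathcal O\Big(\frac{\rho\sigma^2}{n\sqrt T}+\frac{\rho^2B^2}{T}+\frac{T^{3/2}\bar D^2}{\rho}\Big)&&\text{(FedNDL1, FedNDL2)},\label{o1}\\
\mathcal E_T&=\mathcal O\Big(\frac{\sigma^2}{n\sqrt T}+\frac1T\sum_{t=1}^T\frac{\gamma_t}{\rho_t}+\frac{\bar D^2}{\sqrt T}\Big)&&\text{(FedNDL3)},\label{o2}
\end{align}
where, as explained in \cite{CUHZ}, the first term also stands for the initialization error. Substituting $\eta=\Theta(T^{-1/2})$ in Theorem~\ref{thm} gives, for $T\ge n^2$,
\begin{align*}
\mathcal E_T&=\mathcal O_{L,\rho}\Big(\frac{\Delta+c_1+\sigma^2/n}{\sqrt T}+\frac{B^2}{T}+\frac{\sqrt T\bar D^2}{n}\Big)&&\text{(FedNDL1, FedNDL2)},\\
\mathcal E_T&=\mathcal O_{L,\rho_*}\Big(\frac{\Delta+c_1+\sigma^2/n}{\sqrt T}+\frac1T\sum_{t=1}^T\gamma_t+\frac{\bar D^2}{n\sqrt T}\Big)&&\text{(FedNDL3)}.
\end{align*}
Since $\sqrt T/n\le T^{3/2}$ and $\gamma_t\le\gamma_t/\rho_t$, these imply \eqref{o1} and \eqref{o2}, with constants depending on $\rho$ and $\rho_*$, respectively.

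Both dependences are already present in the proofs of \cite{CUHZ}. Once the potential weights are substituted, the explicit bounds in its appendix contain terms of order $B^2/(\rho^2T)$ and $\sqrt T\bar D^2$, so we do not claim these orders as new. For FedNDL3, the weights chosen there satisfy both $\phi_t=2L^2\eta(1-2\eta L)$ and $\phi_{t+1}=L^2\eta(1-6\eta L)/(2\rho_t)$, which forces $\rho_t<1/4$. In that range, our factor $1/(1-\rho_*)$ is below $4/3$.

\subsection{Proof-Sketch}
Let $u$ be the root-mean-square disagreement of the points $y_{t,i}$, taken over clients, rounds, and randomness together. In every algorithm, the average iterate performs SGD with a bias of size at most $Lu$, interleaved with zero-mean channel perturbations. This bounds the gradient norm in terms of $u$. In FedNDL1 and FedNDL2, the SGD step expands disagreement by at most $1+\eta L$ and gossip contracts it by $\sqrt{1-\rho}$, up to additive terms. The product is less than one, so $u$ satisfies an inequality that can be solved for $u$. In FedNDL3, Assumption~\ref{a6} supplies that inequality. The appendices contain the complete proof.

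\section{Examples}\label{sec:ex}
We test the bounds on two problems that can be solved exactly. Take $d=1$, $n=2$, $L=1$, $X_1=0$, and $\eta=T^{-1/2}$, so that all the step size conditions hold for large $T$. For $\rho\in(0,1)$, let
\[
W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad\lambda=\sqrt{1-\rho}.
\]

\textit{Linear losses:} Let $f_1(x)=-Bx$ and $f_2(x)=Bx$, with $B>0$ and no noise. Then $f=0$, $\Delta=c_1=0$, $X_t=(z_t,-z_t)$, and $\mathcal E_T=\frac1T\sum_tz_t^2$. FedNDL1 gives $z_{t+1}=\lambda(z_t+\eta B)$, and FedNDL2 gives $z_{t+1}=\lambda z_t+\eta B$. In both cases,
\begin{equation}\label{e1}
\lim_{T\to\infty}T\mathcal E_T\ge\frac{\lambda^2B^2}{(1-\lambda)^2}\ge\frac{(1-\rho)B^2}{\rho^2}.
\end{equation}
FedNDL3 gives $z_t=(t-1)\lambda\eta B$. Since $t^2-\frac t{t+1}(t-1)^2\le3t\le3T$, Assumption~\ref{a6} holds with $\rho_t=t/(t+1)$ and $\gamma_t=3\lambda^2B^2$. However,
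\begin{equation}\label{e2}
\mathcal E_T\sim\frac{\lambda^2B^2T}{3},\qquad\text{while}\qquad\frac1T\sum_{t=1}^T\frac{\gamma_t}{\rho_t}\le6\lambda^2B^2 .
\end{equation}

\textit{Quadratic losses:} Let $f_i(x)=x^2/2$, with sampling variance $\sigma^2$ and channel variance $D^2$. In FedNDL1, $\bar x_{t+1}$ equals $(1-\eta)\bar x_t$ plus zero-mean noise of variance $v=(\eta^2\sigma^2+D^2)/n$. In FedNDL2, the same holds with $(1-\eta)^2D^2$ in place of $D^2$. Thus $\E\bar x_t^2=v\sum_{k=0}^{t-2}(1-\eta)^{2k}$, and
\begin{equation}\label{e3}
\frac1T\sum_{t=1}^T\E|\nabla f(\bar x_t)|^2\sim\frac{\sigma^2}{2n\sqrt T}+\frac{\sqrt TD^2}{2n}.
\end{equation}

\subsection{Discussion}
By \eqref{e1}, the bound \eqref{o1} is not uniform in $\rho$, and the factor $\rho^{-2}$ in $K$ is necessary. By \eqref{e2}, the bound \eqref{o2} can fail when $\rho_t\to1$, whereas \eqref{t3} has the correct order on that example. By \eqref{e3}, the leading noise terms in \eqref{t1} and \eqref{t2} are sharp up to absolute constants. Finally, an initialization term is unavoidable: without noise, the quadratic example started at $\bar x_1\ne0$ has $\sigma=B=\bar D=0$ and $\mathcal E_T>0$.

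\section{Conclusion and Future Work}
The convergence bounds for the three FedNDL algorithms follow from one descent estimate and one scalar inequality for the time-averaged consensus error. It would be useful to know whether the same norm shortens the analysis of noisy tracking methods such as \cite{NMUT}, in which a further error sequence feeds back into the consensus error.

\appendices
\section{Common Estimates}
A symbol without a time index denotes the whole sequence, $Z=(Z_1,\dots,Z_T)$. On random sequences we use the Hilbert norm
\[
\tn{Z}^2=\frac1{nT}\sum_{t=1}^T\E\|Z_t\|_F^2 .
\]
A vector is identified with the matrix of $n$ copies of it. Thus $\mathcal E_T=\tn{\nabla f(\bar x)}^2+L^2\tn{X^\perp}^2$, $\tn N\le\sigma$, and $\tn\delta=\bar D$. Since the gradients are Lipschitz, induction on $t$ shows that the iterates have finite second moments, so all the expectations below are finite.

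The maps $Z\mapsto\bar Z$ and $Z\mapsto Z^\perp$ are orthogonal projections, and they satisfy $\overline{ZW}=\bar Z$ and $(ZW)^\perp=Z^\perp W$. Set
\[
u=\tn{Y^\perp},\qquad H_t=[\nabla f_i(\bar y_t)]_{i=1}^n .
\]
Assumption~\ref{a1} gives $\tn{G-H}\le Lu$. The average column of $H_t$ is $\nabla f(\bar y_t)$, so the two projections give
\begin{equation}\label{proj}
\tn{\bar g-\nabla f(\bar y)}\le Lu,\qquad\tn{G^\perp}\le Lu+\tn{H^\perp}.
\end{equation}

\begin{lemma}[\textbf{Descent}]\label{l1}
Let Assumptions \ref{a1}, \ref{a2}, and \ref{a5} hold, and let $\eta L\le1$. Put $a=1$ for FedNDL1 and FedNDL2, and $a=-\eta$ for FedNDL3. Then
\[
\tn{\nabla f(\bar y)}^2\le A+\frac{a^2L\bar D^2}{\eta n}+L^2u^2 .
\]
\end{lemma}
\begin{proof}
For random vectors $x,p,\zeta$ with $\E[\zeta\mid x,p]=0$, smoothness and $\eta L\le1$ give
\begin{align}
\E[f(x-\eta p+\zeta)-f(x)]
&\le\E\Big[-\eta\langle\nabla f(x),p\rangle+\frac\eta2\|p\|^2+\frac L2\|\zeta\|^2\Big]\nonumber\\
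&=\frac\eta2\E\big[\|p-\nabla f(x)\|^2-\|\nabla f(x)\|^2\big]+\frac L2\E\|\zeta\|^2 .\label{step}
\end{align}
Mixing preserves averages. In each algorithm, therefore, $\bar x_{t+1}$ is reached from $\bar x_t$ by two moves of this form:
\begin{itemize}
\item a gradient move from $x=\bar y_t$, with $p=\bar g_t$ and $\zeta=-\eta N_t\one/n$, for which $\E\|\zeta\|^2\le\eta^2\sigma^2/n$;
\item a channel move, with $p=0$ and $\zeta=a\bar\delta_t$, for which $\E\|\zeta\|^2=a^2\sum_iD_{t,i}^2/n^2$.
\end{itemize}
The channel move comes first in FedNDL2 and second otherwise. In either order, summing \eqref{step} over the $2T$ moves telescopes to
\[
-\Delta\le\E f(\bar x_{T+1})-f(\bar x_1)\le\frac{\eta T}2\Big(\tn{\bar g-\nabla f(\bar y)}^2-\tn{\nabla f(\bar y)}^2\Big)+\frac{LT}{2n}\big(\eta^2\sigma^2+a^2\bar D^2\big).
\]
Divide by $\eta T/2$ and apply \eqref{proj}.
\end{proof}

\begin{lemma}[\textbf{Consensus}]\label{l2}
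Let Assumptions \ref{a1}--\ref{a5} hold, and let $\eta L\le\rho/4$. Then $u^2\le K$ for both FedNDL1 and FedNDL2.
\end{lemma}
\begin{proof}
Each noise has conditional mean zero given the matrix to which it is added, so its cross term vanishes. Assumption~\ref{a4} gives $\tn{H^\perp}\le B$. Hence, by \eqref{proj} and Assumption~\ref{a3}, respectively,
\begin{align}
\tn{(Y-\eta G-\eta N)^\perp}^2&=\tn{Y^\perp-\eta G^\perp}^2+\eta^2\tn{N^\perp}^2\le\big((1+\eta L)u+\eta B\big)^2+\eta^2\sigma^2,\label{sgd}\\
\tn{((S+\delta)W)^\perp}^2&\le(1-\rho)\tn{S^\perp+\delta^\perp}^2\le(1-\rho)\big(\tn{S^\perp}^2+\bar D^2\big).\label{gossip}
\end{align}
The left sides are $\tn{S^\perp}^2$ and $u^2$, except that one of them is shifted forward by a round. The shifted one is \eqref{gossip} in FedNDL1, where $Y=X$, and \eqref{sgd} in FedNDL2, where $S=X$. Undoing the shift costs at most $c_1/T$, because
\begin{equation}\label{shift}
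\tn{X^\perp}^2\le\frac{c_1}T+\frac1T\sum_{t=1}^Tc_{t+1}.
\end{equation}
Substituting \eqref{sgd} into \eqref{gossip} thus gives, for both algorithms,
\[
u^2\le(1-\rho)\big((1+\eta L)u+\eta B\big)^2+\nu .
\]
With $\theta=\rho/4$, we have $\sqrt{1-\rho}\,(1+\eta L)\le(1-2\theta)(1+\theta)\le1-\theta$. By convexity of the square,
\[
u^2\le\big((1-\theta)u+\eta B\big)^2+\nu\le(1-\theta)u^2+\frac{\eta^2B^2}{\theta}+\nu .
\]
Therefore $u^2\le\eta^2B^2/\theta^2+\nu/\theta=K$.
\end{proof}

\section{Proof for FedNDL1}
Here $X=Y$, so $\mathcal E_T=\tn{\nabla f(\bar y)}^2+L^2u^2$. Lemmas \ref{l1} and \ref{l2} give \eqref{t1}.\hfill$\square$

\section{Proof for FedNDL2}
Here $\bar x_t=\bar y_t-\bar\delta_t$, so smoothness and the two lemmas give
\[
\tn{\nabla f(\bar x)}^2\le\big(\tn{\nabla f(\bar y)}+L\bar D\big)^2\le2A+\frac{2L\bar D^2}{\eta n}+2L^2K+2L^2\bar D^2 .
\]
Since $(1+\eta L)u\le\frac54\sqrt K$ and $\eta B\le\frac14\sqrt K$, inequalities \eqref{sgd} and \eqref{shift} give
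\[
\tn{X^\perp}^2\le\frac{c_1}T+\frac94K+\eta^2\sigma^2 .
\]
Add $L^2$ times the second bound to the first, and use $2\bar D^2+c_1/T\le2\nu\le K/2$. This gives \eqref{t2}.\hfill$\square$

\section{Proof for FedNDL3}
Again $X=Y$, so $\mathcal E_T=\tn{\nabla f(\bar y)}^2+L^2u^2$. By \eqref{shift} and Assumption~\ref{a6},
\[
u^2\le\rho_*u^2+\frac1T\Big(c_1+\sum_{t=1}^T\gamma_t\Big).
\]
Solving for $u^2$ and applying Lemma~\ref{l1} with $a=-\eta$ gives \eqref{t3}.\hfill$\square$

\end{document}
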